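# Logit Learning by Valuation When Simultaneous Moves Are Made in Steps

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Logit learning by valuation, in its modified form, is known to converge in game trees whose simultaneous moves form zero-sum or partnership games. We ask whether this remains true when a player assembles a simultaneous move in several unobserved steps and values each step separately. This change leaves the strategic content of the game intact. We answer the question for every tree of steps. In zero-sum games the answer depends on an index computed from the shape of the tree. If the index is at most one, every game has a unique perturbed equilibrium, and learning converges to it almost surely. Otherwise some games have several perturbed equilibria, and in an open set of games learning converges with probability zero at all low temperatures. For example, a move can be chosen in six binary steps, but not in seven. In partnership games, convergence can fail for every tree of depth two or more.**

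## I. INTRODUCTION

A player who learns by valuation keeps a score for each individual move rather than for each complete plan. The reference [1] analyzes such rules under perfect information. The reference [2] allows simultaneous moves and converts valuations into probabilities through the logit response. It proves convergence of a modified logit rule when the two players at each simultaneous node have opposite or identical payoffs.

In [2], a simultaneous move is picked from a list in one stroke. Often, however, the move is itself a small plan, such as a route, an allocation, or a secret stopping date. The logic of valuation then suggests scoring and choosing its parts one at a time. Nobody receives new information between the parts, so the Nash equilibria and maxmin payoffs are unaffected. *Which ways of dividing a simultaneous move into steps preserve convergence?*

Undivided moves are well understood. The reference [3] proves convergence in two-player zero-sum and partnership games, and [4], [5] give uniqueness and global stability in the zero-sum case. With divided moves, the rest points of learning are the logit agent quantal response equilibria of [6], where it is observed that they depend on inessential features of the extensive form.

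Convex structure is retained if a step is scored by a log-sum of its completions; see [7], [8] and the nested logit dynamics of [9]. A valuation is an average of the payoffs received, and those results do not apply to it. The reference [10] shows that such averages can produce several fixed points in a Markov decision process with cycles. The closest work on our dynamics is [8], which observes convergence to agent quantal response equilibria in zero-sum benchmarks and notes the lack of a guarantee.

We give a necessary and sufficient condition on the tree of steps for each of the two classes of games in [2]. Our positive result extends the zero-sum part of the convergence theorem in [2] to a class of games with hidden sequences of moves. Our negative results show that no further tree can be admitted. We know of no earlier classification of this kind.

Section II describes the model, and Section III states the results. Section IV computes the index for several families of trees, and Section V concludes. The theorems are proved in the Appendix.

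*Notation:* $\mathbf 1$ is a vector of ones, $1\{\cdot\}$ is an indicator, $\mathrm{KL}$ is relative entropy, and $D$ denotes a derivative. Logarithms are natural.

## II. SETUP AND MOTIVATION

### A. Stage Game

As in [2], the stage game is a finite tree. At each non-terminal *node*, some strategic players and possibly nature move simultaneously. Their joint move is observed and determines the next node. Nature gives each of its moves a fixed positive probability, and payoffs are received at terminal nodes. We add a description of how each move is assembled.

*Definition 1:* A *menu* $T$ is a finite rooted tree in which every non-leaf vertex $b$ has a set $C(b)$ of at least two children. Its leaves form the set $M$ of *moves*. Its non-root vertices are *steps*. A menu of depth one is *flat*.

Each strategic player at a node has a menu and walks from its root $o$ to a leaf, seeing nothing of the other players' walks. The model of [2] is the case of flat menus.

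We write $b\prec m$ if $b$ is a proper ancestor of $m$, and $b\preceq m$ if equality is allowed. Let $X$ be the set of fully mixed distributions on $M$. For $x\in X$, put
$$x_c=\sum_{m\succeq c}x_m,\qquad \sigma_c=x_c/x_b\quad(c\in C(b)).$$
The step probabilities $\sigma$ and the distribution $x$ determine each other. Given everyone's strategies, let $q_c$ be the player's expected payoff conditional on reaching the node and taking step $c$.

*Definition 2:* For $\lambda>0$, a joint strategy is a *$\lambda$-perturbed equilibrium* if, in every menu, $\sigma_c$ is proportional to $e^{q_c/\lambda}$ on each set $C(b)$.

Such an equilibrium exists by Brouwer's theorem. For flat menus, it is the $\lambda$-perturbed subgame perfect equilibrium of [2].

Our negative results need only one node and two players. A *game on $T$* is a matrix $A\in\mathbb R^{M\times M}$, played with the menu $T$ by both players. The moves $(m,w)$ pay $A_{mw}$ to player 1. Player 2 receives $-A_{mw}$ in a *zero-sum* game and $A_{mw}$ in a *partnership* game. We denote their strategies by $x$ and $y$.

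### B. Repeated Game and Learning Rules

In round $t$, a player holds a valuation $Q_t(c)$ for each step, starting from arbitrary initial values. At a vertex $b$, the player takes step $c\in C(b)$ with probability proportional to $e^{Q_t(c)/\lambda}$. Let $x_t$ be the resulting distribution over moves.

Under the *logit learning rule*, $Q_t(c)$ is the average payoff in the earlier rounds in which $c$ was taken, once there is such a round.

Under the *modified logit learning rule*, suppose that round $t$ is the $k$-th visit to the node and pays $f_t$. Each step $c$ taken there is updated by
$$Q_{t+1}(c)=Q_t(c)+\min\Big\{1,\frac1{k\,x_{t,c}}\Big\}\big(f_t-Q_t(c)\big),\tag{1}$$
and the other valuations are unchanged. As in [2], [3], the product $k\,x_{t,c}$ stands in for the number of times $c$ has been taken.

The cap at one is borrowed from [11] and replaces the boundedness assumption of [2]. It keeps the valuations in a fixed interval. Under both rules, all step probabilities are therefore bounded away from zero. In particular, the cap is inactive once $k$ exceeds a constant.

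Steps matter because a valuation need not increase with the payoffs below it. Improving a poor completion of a step makes that completion more frequent, which can lower the step's average payoff. For a lone player this effect travels only toward the root and causes no feedback. A second player can close the loop.

## III. MAIN RESULTS

Assign a number $P(b)\in[0,\infty]$ to each vertex of a menu. Put $P=0$ at the leaves, and
$$P(b)=\sup_{\sigma,d}\ \sum_{c\in C(b)}\sigma_c\Big[P(c)(1+d_c)^2-d_c^2+d_c\log\sigma_c\Big].\tag{2}$$
Here $\sigma$ ranges over fully mixed distributions on $C(b)$, and $d$ over real vectors with $\sum_c\sigma_cd_c=0$. If some child has $P(c)=\infty$, put $P(b)=\infty$. The *index* of the menu is
$$\kappa(T)=\max_{c\in C(o)}P(c).$$
It involves neither the payoffs nor $\lambda$. Flat menus have index zero.

*Theorem 1:* Suppose that at most two strategic players move at each node, and that two players who share a node have opposite payoffs at all terminal nodes below it. Suppose also that every menu has index at most one. Then, for every $\lambda>0$, there is a unique $\lambda$-perturbed equilibrium. When all players use the modified rule, their strategies converge to it almost surely.

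*Theorem 2:* Let $\kappa(T)>1$.

1. For every $\lambda>0$, some zero-sum game on $T$ has at least two $\lambda$-perturbed equilibria.
2. There is a nonempty open set $\mathcal A$ of zero-sum games on $T$ with the following properties. Each $A\in\mathcal A$ has a unique Nash equilibrium $e_0$. For all sufficiently small $\lambda$, it has a unique $\lambda$-perturbed equilibrium $e_\lambda=e_0+O(\lambda)$, and yet $(x_t,y_t)$ converges with probability zero. This holds when both players use the logit rule, and also when both use the modified rule.
3. For almost every $A\in\mathcal A$, every $\epsilon\in(0,1)$, and all sufficiently small $\lambda$, the modified rule satisfies
$$\limsup_{t\to\infty}\|(x_t,y_t)-e_0\|\ge\lambda^\epsilon\quad\text{almost surely}.$$

Part 3 shows that the oscillations are much larger than the $O(\lambda)$ displacement of the equilibrium. Scaling the payoffs is equivalent to scaling $1/\lambda$, so the two theorems give the following classification.

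*Corollary 1:* For any menu $T$ and any $\lambda>0$, the following are equivalent:

- $\kappa(T)\le1$;
- every zero-sum game on $T$ has a unique $\lambda$-perturbed equilibrium;
- in every zero-sum game on $T$, the strategies generated by the modified rule converge almost surely.

For partnership games with flat menus, convergence holds whenever there are countably many perturbed equilibria [3]. No division of the moves preserves convergence in this class.

*Theorem 3:* Let $T$ be any menu that is not flat, and let $\lambda>0$. There is a nonempty open set of partnership games on $T$ in which, with positive probability, the strategies generated by the modified rule fail to converge and have no $\lambda$-perturbed equilibrium as a limit point.

*Remark 1:* With a uniform magnet, the behavioral-form algorithm of [8] is an Euler scheme for equation (5) below. An eigenvalue with positive real part remains unstable under an Euler step of any size. The equilibria in part 2 of Theorem 2 are therefore unstable for that algorithm too.

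*Remark 2:* As in [2], our convergence result concerns the modified rule only. We do not claim convergence of the unmodified rule when $\kappa(T)\le1$.

## IV. EXAMPLES

Let $v_k$ be the largest variance of $\log\sigma_c$, with $c$ drawn from $\sigma$, over distributions $\sigma$ on $k$ points. By [12, Theorem 8],
$$v_k=\max_{0<r<1/2}r(1-r)\log^2\frac{(k-1)(1-r)}r=\max_{s>0}\Big(\frac{s+\log(k-1)}{2\cosh(s/2)}\Big)^2.$$
Suppose that $b$ has $k$ children, all with the same value $P<1$. The sum in (2) is then $P-(1-P)\mathrm{Var}(d)+\mathrm{Cov}(d,\log\sigma)$. Maximizing gives
$$P(b)=P+\frac{v_k}{4(1-P)}.\tag{3}$$

*Binary digits.* We have $v_2/4=0.10980\ldots$. By (3), the complete binary menu of depth $L$ has the following index.

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\kappa$ | 0 | 0.110 | 0.233 | 0.376 | 0.552 | 0.798 | 1.341 |

Taking $d=0$ in (2) shows that $P(b)\ge P(c)$ for every child $c$. Thus choosing a move bit by bit preserves convergence in all zero-sum games exactly when there are at most six bits.

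*A category, then an item.* A menu of depth two has index $v_k/4$, where $k$ is the size of its largest category. The inequality $v_k\le4$ is equivalent to
$$\log(k-1)\le\min_{s>0}\big(4\cosh(s/2)-s\big)=2\sqrt5-2\log\tfrac{1+\sqrt5}2=3.5097\ldots$$
This number lies between $\log33$ and $\log34$. The condition is therefore that no category contains more than 34 items. The number of categories is irrelevant.

*Deep menus.* The right side of (2) is nondecreasing in the values $P(c)$. Any child can be ignored by giving it vanishing probability and $d_c=0$. Suppose that one child of $b$ has value at least $P\in[0,1]$. Give it probability $0.9$, give one sibling probability $0.1$, and optimize over $d$. This yields
$$P(b)\ge0.9P+\frac{0.0225\,(2P+\log9)^2}{1-0.1P}.$$
Starting from zero and rounding down, we obtain $0.108,\ 0.229,\ 0.368,\ 0.532,\ 0.731,\ 0.982,\ 1.31$. Hence every menu of depth at least eight has index above one. In particular, Theorem 2 applies to $9\times9$ games in which each player selects a date by up to eight decisions to stop or continue.

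## V. CONCLUSION

Whether logit learning by valuation converges depends on how simultaneous moves are assembled. Zero-sum games tolerate exactly the menus of index at most one, and partnership games tolerate only flat menus. We have not classified pairs of different menus when one has index above one. We also do not know whether the bound $\lambda^\epsilon$ in Theorem 2 can be replaced by a positive constant.

## APPENDIX

### A. The Mean Dynamics

We use three standard results. Consider a bounded process that satisfies, for large $k$,
$$Z_{k+1}=Z_k+k^{-1}\big(\mathcal F(Z_k)+U_{k+1}+\varepsilon_k\big),$$
where $\mathcal F$ is smooth and Lipschitz and the $U_k$ are bounded martingale differences.

- **(S1)** If $\varepsilon_k\to0$ almost surely, the set of limit points is almost surely compact and invariant, in both time directions, under $\dot Z=\mathcal F(Z)$ [13, Section 4 and Theorem 5.7].
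- **(S2)** Let $\varepsilon_k=0$. Call a point *attainable* if each of its neighborhoods is visited with positive probability after any given time. If the basin of an attractor contains an attainable point, then with positive probability all limit points lie in the attractor [13, Theorem 7.3].
- **(S3)** Let $\varepsilon_k=0$ and $\mathcal F(Z^*)=0$. Suppose that $D\mathcal F(Z^*)$ has an eigenvalue with positive real part, and that the conditional covariance of $U_{k+1}$ is uniformly positive definite near $Z^*$. Then $\Pr(Z_k\to Z^*)=0$. The hypotheses are needed only near $Z^*$ [14, Theorem 1].

The noise condition in [14] is a lower bound on $E(U\cdot\theta)^+$ for unit vectors $\theta$. It follows from the covariance bound because $U$ is bounded and centered.

Consider a single node with two players. Let $u$ be the vector of expected payoffs of a player's moves. Thus $u=Ay$ for player 1, and $u=\mp A^\top x$ for player 2. We write formulas for player 1, for whom $q_c=\sum_{m\succeq c}x_mu_m/x_c$. Define
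$$H_b(x)=-\sum_{c\in C(b)}\sigma_c\log\sigma_c,\qquad R_m(x)=\log x_m+\sum_{b\prec m}H_b(x).\tag{4}$$
The chain rule for entropy gives $x\cdot R(x)=0$.

Let $\Gamma$ map the valuations of both players to $(x,y)$. It is a smooth submersion. The modified rule is a process of the above form with mean dynamics
$$\dot Q=q(\Gamma(Q))-Q.\tag{5}$$

*Lemma 1:* Under (5), each player's strategy satisfies
$$\frac{d}{dt}\log x_m=\frac{u_m-x\cdot u}{\lambda}-R_m(x).\tag{6}$$
The $\lambda$-perturbed equilibria are exactly the rest points of (6). Equivalently, they are the points where $u-\lambda R(x)\in\mathbb R\mathbf 1$ for both players.

*Proof:* For $c\in C(b)$, the logit formula gives
$$Q(c)-\sum_{c'\in C(b)}\sigma_{c'}Q(c')=\lambda(\log\sigma_c+H_b).$$
Consequently,
$$\lambda\frac d{dt}\log\sigma_c=q_c-q_b-\lambda(\log\sigma_c+H_b).$$
Summing along the path to $m$ gives (6). Definition 2 says that all these right sides vanish. They have $\sigma$-mean zero among siblings, so their partial sums along a random path form a martingale. Hence they all vanish if and only if their sums along all complete paths vanish. The last assertion uses $x\cdot R(x)=0$. ∎

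We will also use the following observation. On the event that the strategies converge to some $e$, this limit is fully mixed. Under either rule, the martingale law of large numbers then gives $Q_t\to q(e)$ almost surely. Thus $e=\Gamma(q(e))$ is a $\lambda$-perturbed equilibrium.

### B. The Meaning of the Index

Let $\mathcal H=\{h\in\mathbb R^M:h\cdot\mathbf 1=0\}$, and put $\mathcal B_x(h)=h\cdot DR(x)h$ for $h\in\mathcal H$.

*Lemma 2:* If $\kappa(T)\le1$, then $(x-x')\cdot(R(x)-R(x'))>0$ for all distinct $x,x'\in X$. If $\kappa(T)>1$, then $\mathcal B_p(h)<0$ for some $p\in X$ and $h\in\mathcal H$, and the preceding product is zero for some distinct $x,x'$.

*Proof:* Put $\mu_c=\sum_{m\succeq c}h_m/x_c$, and put $d_c=\mu_c-\mu_b$ for $c\in C(b)$. Then $\mu_o=0$ and $\sum_{c\in C(b)}\sigma_cd_c=0$. Conversely, every choice of $\sigma$ and $d$ obeying these constraints arises from some $(x,h)$.

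In direction $h$, the derivative of $\log\sigma_c$ is $d_c$, and that of $H_b$ is $-\sum_c\sigma_cd_c\log\sigma_c$. Orthogonality of martingale increments gives
$$\sum_mh_m^2/x_m=\sum_bx_b\sum_{c\in C(b)}\sigma_cd_c^2.$$
Therefore $\mathcal B_x(h)=F_o$, where $F=0$ at the leaves and
$$F_b=\sum_{c\in C(b)}\sigma_c\big[d_c^2-\mu_bd_c\log\sigma_c+F_c\big].$$

Fix $\mu_b$ and minimize over all $\sigma$ and $d$ in the subtree of $b$. We claim that
$$\inf F_b=-P(b)\mu_b^2\qquad\text{whenever }\mu_b\ne0\text{ or }P(b)<\infty.$$
We argue by induction from the leaves. If $\mu_b\neq0$, homogeneity reduces the claim to $\mu_b=1$, so that $\mu_c=1+d_c$. Optimizing the subtrees of the children separately gives (2). If a child has infinite value, taking $d=0$ at $b$ gives the infimum $-\infty$. If $\mu_b=0$ and $P(b)<\infty$, continuity in $\mu_b$ gives $F_b\ge0$, with equality when $d=0$. This proves the claim.

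If $\kappa(T)\le1$, it follows that
$$F_o\ge\sum_{c\in C(o)}\sigma_c(1-P(c))d_c^2\ge0.$$

Suppose instead that $P(c)>1$ for some $c\in C(o)$. Choose the parameters below $c$ so that $F_c<-1$ when $\mu_c=1$. Take $\sigma_c=\delta$ and $d_c=1$. Give the siblings of $c$ the value $d=-\delta/(1-\delta)$, and take $d=0$ below them. For small $\delta$,
$$F_o=\delta(1+F_c)+\delta^2/(1-\delta)<0.$$

Finally, for $h\ne0$, consider $g(s)=h\cdot R(x+sh)$ on the interval where $x+sh\in X$. This function is analytic. It tends to $+\infty$ at the right endpoint, because the entropies in (4) are bounded. If $\kappa(T)\le1$, then $g$ is nondecreasing and nonconstant, hence strictly increasing. If $g'(0)<0$, then $g(s)=g(0)$ for some $s>0$. These facts give the remaining assertions. ∎

### C. Proof of Theorem 1

First consider one zero-sum node, with maps $R^1,R^2$ for the two menus. Let $(x^*,y^*)$ be a $\lambda$-perturbed equilibrium, and let $u^*$ be the corresponding payoff vector. As in [5], use
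$$V=\mathrm{KL}(x^*\|x)+\mathrm{KL}(y^*\|y).$$
By Lemma 1 and $x\cdot R^1(x)=0$,
$$\frac d{dt}\mathrm{KL}(x^*\|x)=(x-x^*)\cdot\Big(\frac{u-u^*}\lambda-R^1(x)+R^1(x^*)\Big).$$
The payoff terms of the two players cancel, leaving
$$\dot V=-(x-x^*)\cdot\big(R^1(x)-R^1(x^*)\big)-(y-y^*)\cdot\big(R^2(y)-R^2(y^*)\big).$$
By Lemma 2, this is negative except at $(x^*,y^*)$. On a compact invariant set of fully mixed strategies, $\dot V$ vanishes where $V$ is largest. So $\{(x^*,y^*)\}$ is the only nonempty set of this kind, and the equilibrium is unique. With one strategic player, $u$ is constant and the same argument applies without $y$.

Now use backward induction on the game tree. Every node is visited infinitely often, since all probabilities are bounded below. Suppose that the strategies at all nodes after $n$ converge almost surely to the unique equilibria of their subgames. Let $A$ be the matrix of equilibrium continuation payoffs at $n$, averaged over nature's move. If two players move at $n$, this continuation game is zero-sum.

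Indexed by visits to $n$, the valuations at $n$ satisfy (S1) for the dynamics (5) of $A$. The error $\varepsilon_k$ comes from the difference between current and limiting continuation payoffs, and it tends to zero. The map $\Gamma$ sends the limit set to a compact invariant set of (6). That set is the unique equilibrium at $n$, which completes the induction. ∎

### D. Proof of Theorem 2

*Part 1.* By Lemma 2 and the identity $x\cdot R(x)=0$, there are distinct $x,x'\in X$ with
$$x\cdot R(x)=x'\cdot R(x')=x\cdot R(x')+x'\cdot R(x)=0.$$
The vectors $x,x'$ are linearly independent. Completing them to a basis, we see that these identities allow a skew-symmetric $A$ with $Ax=\lambda R(x)$ and $Ax'=\lambda R(x')$. Since $-A^\top=A$, Lemma 1 shows that $(x,x)$ and $(x',x')$ are both equilibria.

*Part 2.* We proceed in four steps.

*Step 1: The games.* Choose $p$ such that $\mathcal B_p$ takes a negative value. This condition is open, so we may assume that the step probabilities of $p$ are not uniform at any vertex. Give $\mathcal H$ the inner product $\langle h,h'\rangle_p=\sum_mh_mh'_m/p_m$.

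Choose an orthonormal basis $(h_j)$ with $\mathcal B_p(h_1)<0$. After a small generic rotation, we also have $\mathcal B_p(h_j)\ne0$ for every $j$. Let $\xi_j=h_j/p$ coordinatewise, choose rationally independent numbers $\omega_j>0$, and put
$$A_0=\sum_j\omega_j\xi_j\xi_j^\top.$$
Then $A_0p=0$, and $A_0$ is nondegenerate as a bilinear form on $\mathcal H$.

For $A$ in a small open ball $\mathcal A_0$ about $A_0$, the equations $Ay,A^\top x\in\mathbb R\mathbf 1$ therefore have a unique solution $e_0$ among pairs of distributions. It is near $(p,p)$ and depends analytically on $A$. It is a fully mixed Nash equilibrium. Every pair of optimal strategies must then solve the same equations, so $e_0$ is the only Nash equilibrium.

At a $\lambda$-perturbed equilibrium,
$$u_m-x\cdot u=\lambda R_m(x)\le\lambda\sum_b\log|C(b)|.$$
Hence all perturbed equilibria approach $e_0$ as $\lambda\to0$. Apply the implicit function theorem to the two players' equations $u-\lambda R(x)\in\mathbb R\mathbf 1$. For small $\lambda$ it gives exactly one perturbed equilibrium, $e_\lambda=e_0+O(\lambda)$.

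*Step 2: Instability.* Put $\Sigma_x=\mathrm{diag}(x)-xx^\top$. For $e=(x^e,y^e)$, define the vector fields
$$S_e=\big(\Sigma_xA(y-y^e),\ -\Sigma_yA^\top(x-x^e)\big),$$
$$Y_e=-\big(\Sigma_x(R(x)-R(x^e)),\ \Sigma_y(R(y)-R(y^e))\big).$$
When $e=e_\lambda$, the system (6) is the field $\lambda^{-1}S_e+Y_e$.

Take derivatives at $e$, and use the inner product $\langle\cdot,\cdot\rangle_{x^e}\oplus\langle\cdot,\cdot\rangle_{y^e}$ and its Hermitian extension. We have $\langle h,\Sigma_xv\rangle_x=h\cdot v$ for $h\in\mathcal H$. Thus $DS_e$ is skew-adjoint, and the quadratic form of $DY_e$ is $-(\mathcal B_{x^e}\oplus\mathcal B_{y^e})$.

For $A=A_0$ and $e=(p,p)$, we have $\Sigma_pA_0h_j=\omega_jh_j$. So $DS_e$ has simple eigenvalues $\pm i\omega_j$, with unit eigenvectors $(h_j,\pm ih_j)/\sqrt2$. For nearby $(A,e)$, let $i\omega_j(A,e)$ and $v_j$ be the continued eigenvalues and unit eigenvectors. Put
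$$\gamma_j(A,e)=\mathrm{Re}\langle v_j,DY_ev_j\rangle.$$
These numbers are close to $-\mathcal B_p(h_j)$. Shrink $\mathcal A_0$ so that, at $e_0$, all $\gamma_j$ are nonzero, $\gamma_1$ is positive, and neither player's step probabilities are uniform at any vertex.

Fix $A\in\mathcal A_0$. As $\lambda\to0$, the matrix $DS_{e_\lambda}+\lambda DY_{e_\lambda}$ has a unit eigenvector $v$ tending to $v_1(A,e_0)$. By skew-adjointness, the corresponding eigenvalue of the Jacobian of (6) has real part
$$\mathrm{Re}\langle v,DY_{e_\lambda}v\rangle\longrightarrow\gamma_1(A,e_0)>0.$$
The submersion $\Gamma$ carries (5) to (6), so this Jacobian equals $D\Gamma\,Dq-I$. Hence, for small $\lambda$, the matrix $D\Gamma\,Dq$ has an eigenvalue with real part greater than one.

*Step 3: The logit rule.* Let $\pi_t$ be the empirical distribution of past pairs of moves. When it has full support, the valuations are its conditional mean payoffs $\bar q(\pi_t)$. Put $\Pi(x,y)=x\otimes y$, so that $\bar q\circ\Pi=q$.

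Near $\pi^*=\Pi(e_\lambda)$, the process $\pi_t$ has mean field $\Pi(\Gamma(\bar q(\pi)))-\pi$. The matrices $D\Pi\,D\Gamma\,D\bar q$ and $D\Gamma\,Dq$ have the same nonzero eigenvalues, so $\pi^*$ is linearly unstable. The noise covariance at $\pi^*$ is $\Sigma_{\pi^*}$, which is positive definite on the tangent space of the simplex. By (S3), $\Pr(\pi_t\to\pi^*)=0$. Convergent strategies would almost surely have limit $e_\lambda$ and force $\pi_t\to\pi^*$. Hence the strategies converge with probability zero.

*Step 4: The modified rule.* The Jacobian $Dq\,D\Gamma-I$ of (5) at $q(e_\lambda)$ is also unstable. It remains to check the noise. At that point, its coordinates for the two players are
$$1\{c\preceq m\}\frac{A_{mw}-q_c}{x_c},\qquad 1\{c\preceq w\}\frac{-A_{mw}-q'_c}{y_c}.$$
Suppose that a linear combination with coefficients $\alpha_cx_c$ and $\alpha'_cy_c$ vanishes for all $(m,w)$. Summing over steps, put $a_m=\sum_{c\preceq m}\alpha_c$ and $r_m=\sum_{c\preceq m}\alpha_cq_c$. Define $a',r'$ likewise. Then
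$$(a_m-a'_w)A_{mw}=r_m+r'_w\qquad\text{for all }m,w.\tag{7}$$

This linear system always has the solutions in which $a=a'$ and $r=-r'$ are constant vectors. Having no others is a rank condition. If it holds for one matrix, it holds outside the zero set of a nonzero polynomial in $A$.

We have $|M|\ge4$, since smaller menus have index at most $v_2/4$. Label the moves modulo $|M|$ and take $A_{mw}=1\{w-m\in\{0,1\}\}$. The equations with $w-m\in\{2,3\}$ force $r=-r'$ to be constant. Those with $w-m\in\{0,1\}$ then force $a=a'$ to be constant. So such a polynomial exists. Let $\mathcal A$ be $\mathcal A_0$ with its zero set removed.

For $A\in\mathcal A$, the sums $a_m$ and $r_m$ do not depend on $m$. If $\alpha\ne0$, take a deepest vertex $b$ having a child with nonzero coefficient. Both $\alpha_c$ and $\alpha_cq_c$ are constant on $C(b)$, so $q_c$ is constant there. The equilibrium step probabilities at $b$ are then uniform, which is impossible for small $\lambda$. Thus $\alpha=0$, and similarly $\alpha'=0$.

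The noise covariance is therefore positive definite at $q(e_\lambda)$, and nearby by continuity. Part 2 now follows from (S3) and the observation after Lemma 1.

*Part 3.* The frequencies $\omega_j(A,e_0(A))$ are analytic on $\mathcal A_0$ and rationally independent at $A_0$. They are therefore rationally independent for almost every $A$. Fix such an $A\in\mathcal A$ and an integer $N\ge4$ with $\epsilon(N-1)>1$.

The field $S_e$ is Hamiltonian, as in [15]. Indeed, put $\theta=\log x$ and $\theta'=\log y$, both modulo $\mathbb R\mathbf 1$, and let $V=\mathrm{KL}(x^e\|x)+\mathrm{KL}(y^e\|y)$. Then $S_e$ reads
$$\dot\theta=A\nabla_{\theta'}V,\qquad\dot\theta'=-A^\top\nabla_\theta V,$$
and $A$ is nondegenerate on $\mathcal H$.

For $e$ near $e_0$, the frequencies have no resonance of order at most $N$. Birkhoff's normal form theorem [16, Appendix 7] then gives local canonical complex coordinates $z_j$, centered at $e$, in which $V$ is a polynomial in the $|z_j|^2$ plus $O(|z|^{N+1})$. Regarding vector fields as derivations, we obtain
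$$S_e|z_j|^2=O(|z|^{N+1}).$$
The construction takes finitely many steps, with denominators bounded away from zero. All estimates are therefore uniform for $e$ near $e_0$.

The eigenvectors of $DS_e$ are orthogonal, so the coefficient of $z_j$ in $Y_ez_j$ has real part $\gamma_j$. Hence
$$Y_e\sum_j\gamma_j|z_j|^2=2\sum_j\gamma_j^2|z_j|^2+W_0(z)+O(|z|^3).$$
Here $W_0$ is a real quadratic form made of the monomials $z_jz_l$ and $\bar z_j\bar z_l$, and of $z_j\bar z_l$ with $j\ne l$. The linear part of $S_e$ multiplies each such monomial by a nonzero number. So there is a real quadratic form $W_1$ with $S_eW_1=-W_0+O(|z|^3)$.

Take $e=e_\lambda$ and $W=\sum_j\gamma_j|z_j|^2+\lambda W_1$. Along (6),
$$\dot W=2\sum_j\gamma_j^2|z_j|^2+O\big(|z|^3+\lambda|z|^2+\lambda^{-1}|z|^{N+1}\big).$$
For small $\lambda$, this is positive on the ball of radius $2\lambda^\epsilon$ about $e_\lambda$, except at its center. On a nonempty compact invariant subset of the ball, both extrema of $W$ are thus attained at $e_\lambda$. Then $W$ is constant on that subset, so the subset is $\{e_\lambda\}$.

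Suppose that $\limsup\|(x_t,y_t)-e_0\|<\lambda^\epsilon$. Since $e_\lambda=e_0+O(\lambda)$, the limit set lies in this ball. By (S1), the strategies then converge, which has probability zero by part 2. ∎

### E. Proof of Theorem 3

By scaling the payoffs, we may take $\lambda=1$.

*Step 1: Three moves.* Let the root have two children: move 3, and a vertex $b$ whose children are moves 1 and 2. Put $\ell(s)=1/(1+e^{-s})$, $s_*=\ell(1)$, and $\rho=s_*(1-s_*)$. Use coordinates $(\varphi,\psi)$ defined by $x_b=\ell(\varphi)$ and $\sigma_1=\ell(1+\psi)$.

The functions $L_1(x)=x_b-\frac12$ and $L_2(x)=x_1-s_*x_b$ are affine. For small $\eta>0$ and $\delta\ge0$, define a symmetric matrix $A$ by
$$\begin{aligned}x^\top Ay={}&L_2(x)+L_2(y)+(4+\delta)L_1(x)L_1(y)+\tfrac2\rho L_2(x)L_2(y)\\&-\eta\big[L_1(x)L_2(y)+L_2(x)L_1(y)\big].\end{aligned}$$
The coefficients of $L_1(x)$ and $L_2(x)$ are
$$J_1=(4+\delta)L_1(y)-\eta L_2(y),\qquad J_2=1+\tfrac2\rho L_2(y)-\eta L_1(y).$$
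Thus (5) gives
$$\dot\varphi=J_1+(\sigma_1-s_*)J_2-\varphi,\qquad\dot\psi=J_2-1-\psi,\tag{8}$$
with symmetric equations for player 2. The origin is a rest point, and the diagonal $x=y$ is invariant. On the diagonal and on the antisymmetric directions, the Jacobians at the origin are respectively
$$\begin{pmatrix}\delta/4&\rho(1-\eta/2)\\-\eta/4&0\end{pmatrix},\qquad\begin{pmatrix}-2-\delta/4&\rho(1+\eta/2)\\ \eta/4&-2\end{pmatrix}.$$
The second is stable for small $\eta$. The eigenvalues of the first cross the imaginary axis transversally at $\delta=0$.

Set $\delta=0$. Define $\tau>0$ by $\tau^2=\eta/(4\rho(1-\eta/2))$, and put $\omega=\rho(1-\eta/2)\tau$ and $\psi=\tau\chi$. We have
$$L_1=\frac\varphi4-\frac{\varphi^3}{48}+\cdots,\qquad \sigma_1-s_*=\rho\psi+\frac{\rho(1-2s_*)}2\psi^2+\cdots,$$
and $L_2=(\frac12+L_1)(\sigma_1-s_*)$. On the diagonal, (8) becomes $\dot\chi=-\omega\varphi+f$ and $\dot\varphi=\omega\chi+g$. Through degree three,
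$$f=\tfrac12\varphi\chi+\tfrac12(1-2s_*)\tau\chi^2+\big(\text{cubic terms with coefficients }O(\tau)\big),$$
$$g=-\tfrac1{12}\varphi^3+\big(\text{quadratic and cubic terms with coefficients }O(\tau^2)\big).$$

By [17, Theorem 3.4.2 and (3.4.11)], the Hopf bifurcation is supercritical if the following expression is negative at the origin:
$$\begin{aligned}&f_{\chi\chi\chi}+f_{\chi\varphi\varphi}+g_{\chi\chi\varphi}+g_{\varphi\varphi\varphi}\\&\quad+\omega^{-1}\big[f_{\chi\varphi}(f_{\chi\chi}+f_{\varphi\varphi})-g_{\chi\varphi}(g_{\chi\chi}+g_{\varphi\varphi})-f_{\chi\chi}g_{\chi\chi}+f_{\varphi\varphi}g_{\varphi\varphi}\big].\end{aligned}$$
It equals $-\frac12+\frac{1-2s_*}{2\rho}+O(\tau)$, which is negative for small $\eta$ because $s_*>\frac12$.

Fix such an $\eta$ and then a small $\delta>0$. The four-dimensional system has an asymptotically stable periodic orbit. Its basin contains all diagonal points near the origin, other than the origin itself.

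In these coordinates, the response map $\Phi=\Gamma\circ q$ is the identity plus the vector field. It restricts to a local diffeomorphism of the diagonal that fixes the origin. So we can choose $\zeta\in X\times X$ with $\Phi(\zeta)$ in the basin.

Take a large sublevel set $\mathcal N$ of a smooth proper Lyapunov function on the basin. This set is compact, contains no rest point, and has $\Phi(\zeta)$ in its interior. The field points strictly inward on its boundary.

*Step 2: Any menu that is not flat.* Choose a non-leaf child $b$ of the root. Choose moves 1 and 2 under different children of $b$, and a move 3 that is not under $b$. Call all other moves *extra*. Extend the matrix of Step 1 by zeros, and put
$$A^K_{mw}=A_{mw}-K\,1\{m\text{ extra}\}-K\,1\{w\text{ extra}\}.$$
For each player, use the coordinates $\theta_m=\log(x_m/x_3)+K\,1\{m\text{ extra}\}$ for $m\ne3$. By (6),
$$\dot\theta_m=-\theta_m+(Ay)_m-(Ay)_3-\sum_{c\prec m}H_c+\sum_{c\prec3}H_c.\tag{9}$$
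The terms after $-\theta_m$ are bounded uniformly in $K$.

As $K\to\infty$, this field converges locally uniformly. The entropies at $o$ and $b$ tend to their three-move values. Those at other ancestors of moves 1, 2, 3 tend to zero. The remaining entropies do not depend on $K$. In the limit, the two players' coordinates $(\theta_1,\theta_2)$ follow the system of Step 1.

Let $\zeta^K$ have the coordinates $(\theta_1,\theta_2)$ of $\zeta$, with all extra coordinates zero. Since $Ke^{-K}\to0$, the value $q_c(\zeta^K)$ tends to its three-move counterpart if $c$ leads to one of the moves 1, 2, 3. Otherwise it equals $-K+o(1)$. So the coordinates $(\theta_1,\theta_2)$ of $\Phi(\zeta^K)$ tend to those of $\Phi(\zeta)$. Its extra coordinates stay bounded: the path to an extra move has exactly one step of probability $e^{-K+O(1)}$, and its other step probabilities are bounded below.

Let $\mathcal N'$ be the product of $\mathcal N$ and a large cube in the extra coordinates. For large $K$, the field (9) points strictly into $\mathcal N'$ and has no zero there, and $\Phi(\zeta^K)$ lies in the interior of $\mathcal N'$. These properties persist for all matrices near $A^K$. Fix any such matrix.

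*Step 3: The learning process.* Intersect $\Gamma^{-1}(\mathcal N')$ with a large cube of valuations. The result is a compact trapping region for (5), and it contains $q(\zeta^K)$. It lies in the basin of an attractor that it contains. By (S2), it suffices to show that $q(\zeta^K)$ is attainable.

Feed the update (1) with independent pairs of moves drawn from $\zeta^K$, in place of the players' own choices. Each valuation then eventually satisfies
$$Q_{t+1}(c)=Q_t(c)+a_t\big(q_c(\zeta^K)-Q_t(c)+U_{t+1}\big).$$
Here the $U_t$ are bounded martingale differences, and $a_t$ is predictable and lies between two positive multiples of $1/t$. Since $\sum a_t=\infty$ and $\sum a_tU_{t+1}$ converges, we have $Q_t\to q(\zeta^K)$ almost surely.

Thus there are arbitrarily long finite histories that bring $Q_t$ arbitrarily close to $q(\zeta^K)$. Every finite history has positive probability in actual play, so this point is attainable.

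With positive probability, all limit points of the strategies therefore lie in $\mathcal N'$, which contains no perturbed equilibrium. By the observation after Lemma 1, the strategies almost surely fail to converge on this event. ∎
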